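\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathbb{X}}
\newcommand{\sY}{\mathbb{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\va}{{\bm a}}
\newcommand{\vb}{{\bm b}}
\newcommand{\ve}{{\bm e}}
\newcommand{\vo}{{\bm o}}
\newcommand{\vt}{{\bm t}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
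\newcommand{\mQ}{{\bm Q}}
\newcommand{\mK}{{\bm K}}
\newcommand{\mV}{{\bm V}}
\newcommand{\mT}{{\bm T}}
\newcommand{\mY}{{\bm Y}}
\newcommand{\seth}{\ensuremath{\mathsf{SETH}}}
\newcommand{\ovh}{\ensuremath{\mathsf{OVH}}}
\newcommand{\OV}{\ensuremath{\mathsf{OV}}}
\newcommand{\AbsAtt}{\mathsf{AbsAtt}}
\newcommand{\RelAtt}{\mathsf{RelAtt}}
\DeclareMathOperator{\Att}{Att}

\title{The Hardness of Approximating Attention Is Elementary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax attention takes quadratic time to evaluate directly. \citet{haverbeck} showed that, under fine-grained complexity assumptions, essentially quadratic time is also needed for every nontrivial additive or relative approximation, already in dimension $\Theta(\log n)$ with entries of size $\Theta(\sqrt{\log n})$. Their proof builds on Rubinstein's lower bound for approximate closest pair, and hence on algebraic geometry codes. We give a short proof of the same theorem that invokes neither. It is a deterministic reduction from Orthogonal Vectors that calls the attention algorithm once. The codes it needs are built from $3\times3$ matrices and analyzed from scratch, by counting monomials and bounding one variance. The only result we import is the textbook reduction from satisfiability to Orthogonal Vectors.
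\end{abstract}

\section{Introduction}

An attention layer compares each of $n$ queries with each of $n$ keys \citep{vaswani}. On long sequences these comparisons are expensive, so one would like to trade accuracy for speed. In dimension $\bigO(\log n)$, this works very well as long as all entries have size $o(\sqrt{\log n})$: inverse-polynomial error is attainable in $n^{1+o(1)}$ time \citep{almansong}.

\citet[Thm.~3.7]{haverbeck} showed that the trade is no longer available once the entries reach size $\Theta(\sqrt{\log n})$. Under the strong exponential time hypothesis (\seth), no truly subquadratic algorithm then achieves a fixed additive error below $1/2$ or a fixed relative error below $1$. These are the errors achieved by ignoring the input.

The statement is elementary, but its proof is not. It starts from the hardness of approximate closest pair \citep{rubinstein}, which relies on codes from towers of algebraic function fields, and it passes through several further reductions before reaching attention. This leads to our question:

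\begin{center}
\textbf{\emph{Can the hardness of coarse attention approximation be proved from first principles?}}
\end{center}

\textbf{\emph{It can, in about three pages.}} We construct three linear codes over one fixed field. With them, we rewrite an Orthogonal Vectors instance so that the smallest inner product is either $0$ or $\Omega(\log n)$. One coarse attention computation tells these cases apart.

\paragraph{Contributions.} We reprove the main theorem of \citet{haverbeck} with the same parameter regime, for the full range of errors, for every Schatten norm, and against randomized algorithms. No theorem on hardness of approximation, codes, or expanders is used as a black box. The step that keeps the proof short is a one-paragraph dimension bound for the codes of \citet{dlz} with unequal degrees. We do not treat the extensions to preprocessing and sparse retrieval that Haverbeck et al.\ also prove.

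\section{Related work}\label{sec:related}

\paragraph{Lower bounds for attention.} \citet{keles} and \citet{almansong} proved that very accurate approximation is hard, and \citet{gupta} handled constant error for polynomially large entries. \citet{haverbeck} reached every nontrivial error with entries of size $\Theta(\sqrt{\log n})$. Our last step uses their idea of letting zero keys compete with the real keys, so that normalization acts as a threshold.

\paragraph{Creating a gap.} \citet{arw} obtained hardness of approximation from the Merlin--Arthur protocol of \citet{aw} for set disjointness. The protocol needs codes whose coordinatewise products lie in a code of large distance, a property isolated by \citet{meir}. \citet{rubinstein} obtained a constant gap in logarithmic dimension by running it with algebraic geometry codes \citep{gs,shum}. Our Lemma~\ref{lem:gap} is his construction, written without the protocol. We change it in one place: expanding each block of the input over its possible patterns removes his need for large characteristic.

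\paragraph{Codes with a multiplication property.} \citet{dlz} defined codes by Reed--Solomon constraints on the coset complexes of \citet{ko}. They proved linear distance, but their constant rate bound needs degrees too high for two such codes to be multiplied. Recently, \citet{gj} and \citet{li} constructed good locally testable codes that do multiply. Li's work is the closest to ours. It lets the two factors vary in different directions, and it gets constant rate by planting the lifted Reed--Solomon codes of \citet{gks} in a new complex over a noncommutative algebra. Our Lemma~\ref{lem:codes} rests on the same two ideas. What we add is that, when testability is not needed, they already work for the codes of Dinur et al.\ on the original complex. The monomial count in our proof is due to Guo et al. The eigenvalue estimate is a standard local-to-global argument \citep{knabe,ej}.

\paragraph{The hypothesis.} Preprints from October 2026 give $2^{o(n)}$-time algorithms for $k$-SAT and thereby refute \seth\ \citep{openai}; see \citet{aggarwal} for an account. This makes every statement conditional on \seth\ vacuously true, but says nothing about attention, and we make no use of it. Our proof needs only the weaker Orthogonal Vectors hypothesis, which to our knowledge remains open. The original proof also works under that hypothesis, by \citet[Thm.~4.1]{rubinstein}.

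\section{One coarse attention computation decides Orthogonal Vectors}

Section~\ref{sec:problem} fixes the problem and the hypotheses. Section~\ref{sec:existing} locates the difficulty and recalls how the existing proof handles it. Section~\ref{sec:result} states the theorem and outlines our argument.

\subsection{Problem formulation}\label{sec:problem}

We write $\log$ for the binary logarithm and round dimensions up to integers. Algorithms may be randomized, with error probability at most $1/3$. We write $\|\cdot\|_{\ell_\infty}$ for the largest absolute entry of a matrix and $\|\cdot\|_{\cS_p}$ for the $\ell_p$ norm of its singular values.

\begin{definition}[Attention]
For $\mQ,\mK,\mV\in\R^{n\times d}$ with rows $\mQ_i,\mK_j,\mV_j$, the $i$-th row of $\Att(\mQ,\mK,\mV)\in\R^{n\times d}$ is
\[
\frac{\sum_{j}\exp(\langle\mQ_i,\mK_j\rangle/d)\,\mV_j}{\sum_{j}\exp(\langle\mQ_i,\mK_j\rangle/d)}.
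\]
\end{definition}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Problem 1: Approximate attention \citep{haverbeck}.}

\smallskip
The input is $\mQ,\mK\in[-B,B]^{n\times d}$ and $\mV\in[0,1]^{n\times d}$. With $\mY=\Att(\mQ,\mK,\mV)$, the output must be a matrix $\mT\in\R^{n\times d}$ such that
\begin{align*}
\|\mT-\mY\|_{\ell_\infty}&\le\eta_{\mathrm{abs}} &&\text{for }\AbsAtt(n,d,B,\eta_{\mathrm{abs}}),\\
\|\mT-\mY\|_{\cS_p}&\le\eta_{\mathrm{rel}}\|\mY\|_{\cS_p} &&\text{for }\RelAtt_p(n,d,B,\eta_{\mathrm{rel}}).
\end{align*}
\end{minipage}}
\end{center}

In the Orthogonal Vectors problem $\OV(n,d)$, we are given two lists of $n$ vectors in $\{0,1\}^d$. We must decide whether $\langle\va,\vb\rangle=0$, over the integers, for some $\va$ in the first list and some $\vb$ in the second.

\begin{hypothesis}[\seth, \citealp{ip}]
For each $\varepsilon>0$ there is a $k$ such that no algorithm decides $k$-SAT on $n$ variables in time $\bigO(2^{(1-\varepsilon)n})$.
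\end{hypothesis}

\begin{hypothesis}[\ovh]
For each $q>0$ there is a $c>0$ such that no algorithm decides $\OV(n,c\log n)$ in time $\bigO(n^{2-q})$.
\end{hypothesis}

The following fact about exact problems is the only result we import. The existing proof uses it too, inside Rubinstein's theorem.

\begin{proposition}[\citealp{williams}, with the sparsification lemma of \citealp{ipz}]\label{pro:ov}
\seth\ implies \ovh.
\end{proposition}

\subsection{The existing proof takes its gap from algebraic geometry}\label{sec:existing}

When $d=\Theta(\log n)$ and $B=\Theta(\sqrt{\log n})$, one coordinate moves a logit by only $\bigO(1)$. If an \OV\ instance is encoded directly, an orthogonal key therefore outweighs a key with inner product $1$ by a constant factor. There may be nearly $n$ keys of the second kind, and then a coarse approximation misses the orthogonal one. The difficulty is to turn ``$0$ versus at least $1$'' into ``$0$ versus $\Omega(\log n)$'' while keeping the dimension logarithmic.

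\citet{haverbeck} import such a gap from approximate closest pair. That gap is relative to an unknown distance, so they balance the vectors, scan all distance thresholds, and solve small thresholds by a separate algorithm. Building the gap directly removes these steps along with the imported theorem. Table~\ref{tab:compare} compares the two routes.

\begin{table}[ht]
\centering\small
\caption{What each proof needs in addition to Proposition~\ref{pro:ov}.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
& \textbf{\citet{haverbeck}} & \textbf{This paper}\\
\midrule
Imported hardness result & approximate closest pair & none\\
Underlying codes & function field towers, imported & $3\times3$ matrices, proved here\\
Distance thresholds & $\Theta(\log n)$, in two regimes & one, known in advance\\
Calls to the algorithm & polynomially many, with majority votes & one\\
Test for relative error & Schatten norm of the output & length of one column\\
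\bottomrule
\end{tabular}
\end{table}

\subsection{An elementary gap rules out every nontrivial guarantee}\label{sec:result}

By Proposition~\ref{pro:ov}, the following statement contains \citet[Thm.~3.7]{haverbeck}. The complete proof is in Appendix~\ref{apx}.

\begin{theorem}\label{thm:main}
Assume \ovh\ and let $q>0$. There are constants $C_d,C_B>0$ such that, with $D=C_d\log n$ and $B=C_B\sqrt{\log n}$, the following holds for all $\eta_{\mathrm{abs}}\in[0,\frac12)$, $\eta_{\mathrm{rel}}\in[0,1)$, and $p\in[1,\infty]$. No algorithm solves $\AbsAtt(n,D,B,\eta_{\mathrm{abs}})$ or $\RelAtt_p(n,D,B,\eta_{\mathrm{rel}})$ in time $\bigO(n^{2-q})$.
\end{theorem}

\begin{proof}[Proof sketch]
Cut each input vector into $k$ blocks of constant length, where $k$ is a small multiple of $\log n$. We encode $\va$ and $\vb$ separately by codewords of length $\bigO(k)$. A sum of constantly many products of these is a word $f_{\va,\vb}$ in a code of distance at least $k$, and its values at $k$ marked positions record which blocks of $\va$ and $\vb$ intersect. Make one query for each $\va$, and one key for each pair $(\vb,f)$, where $f$ is a codeword vanishing at the marked positions. There are only $\bigO(n^{\varepsilon})$ choices of $f$. The logit decreases linearly in the Hamming distance between $f_{\va,\vb}$ and $f$. For an orthogonal pair this distance is $0$ for some $f$, and for any other pair it is at least $k$ for every $f$. So either some query puts almost all its weight on these keys, or every query puts almost all its weight on the zero keys used as padding.
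\end{proof}

\section{Conclusion}

The hardness of coarse attention approximation follows from Orthogonal Vectors by polynomial arithmetic and linear algebra alone. The price is in the constants: our field is enormous, so $C_d$ and $C_B$ are much larger than algebraic geometry codes would make them. The theorem asserts only that these constants exist. For gap reductions with good quantitative behavior, see \citet{ar}.

\appendix
\section{Proofs}\label{apx}

Appendix~\ref{apx:codes} builds the codes, Appendix~\ref{apx:gap} uses them to open a gap in an \OV\ instance, and Appendix~\ref{apx:main} detects the gap with attention. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

\subsection{Codes that can be multiplied}\label{apx:codes}

The codewords will be functions on a set covered by three families of lines, with a degree bound on each family. The sources of the ingredients are given in Section~\ref{sec:related}.

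\begin{lemma}\label{lem:codes}
There are a finite field $\F$ and a constant $\kappa$ with the following property. Given $k\ge1$, one can compute in time $k^{\bigO(1)}$ a set $G$ with $|G|\le\kappa k$, points $g_1,\dots,g_k\in G$, and bases of subspaces $\cA,\cB,\cC\subseteq\F^G$ such that:
\begin{enumerate}
\item[(i)] the pointwise product $\alpha\beta$ lies in $\cC$ for all $\alpha\in\cA$ and $\beta\in\cB$;
\item[(ii)] any values prescribed at $g_1,\dots,g_k$ are taken by some $\alpha\in\cA$, and by some $\beta\in\cB$;
\item[(iii)] every nonzero $f\in\cC$ is nonzero at $k$ or more points.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=4^{-64}$, $r=\delta^{-7}$, and $\Delta=(1-\delta)r$. Let $\F$ be the field with $r$ elements, which has characteristic two. The degree of a function $\F\to\F$ is the least degree of a polynomial representing it.

\medskip\noindent\textbf{The set $G$.}
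Let $E_1,E_2,E_3$ be the $3\times3$ matrices with a single $1$ in position $(1,2)$, $(2,3)$, and $(3,1)$, respectively. For $h\ge3$, let $G_h$ be the group of matrices over $\F[\theta]/(\theta^h)$ generated by
\[
u_i(t)=I+t\theta E_i\qquad(i\in\{1,2,3\},\ t\in\F).
\]
Reducing modulo $\theta^h$ forgets nine coefficients, so $|G_{h+1}|\le r^9|G_h|$. Over $\F[\theta]$, the matrix $M=u_1(1)u_2(1)u_3(1)$ has infinite order, because its trace $1+\theta^3$ is transcendental over $\F$ and so is not a sum of roots of unity. The entries of $M^m$ have degree at most $3m$, so the powers with $0\le m<h/3$ stay distinct in $G_h$. Hence $|G_h|\ge h/3$. Let $G$ be the first $G_h$ with at least $(100r)^2k$ elements. Both $|G|$ and $h$ are $\bigO(k)$, and breadth-first search lists $G$ in polynomial time.

An \emph{$i$-line} is a coset $\{gu_i(t):t\in\F\}$, parametrized by $t$. For $i\ne j$, put $z(y)=I+y\theta^2(E_iE_j+E_jE_i)$. Direct multiplication shows that $u_i$, $u_j$, and $z$ turn sums into products, that $z(y)$ commutes with $u_i(s)$ and $u_j(t)$, and that
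\[
u_i(s)u_j(t)=z(st)u_j(t)u_i(s).
\]
So the subgroup $H_{ij}$ generated by $u_i(\F)$ and $u_j(\F)$ consists of the $r^3$ distinct matrices $z(y)u_j(x)u_i(s)$. This gives coordinates $(x,y,s)\in\F^3$ on each coset $gH_{ij}$, in which
\begin{equation}\label{eq:plane}
\text{$i$-lines are }t\mapsto(x,y,s+t)\qquad\text{and}\qquad\text{$j$-lines are }t\mapsto(x+t,\,y+st,\,s).
\end{equation}
Thus, on each coset, \emph{a function that is constant on $i$-lines is a function on the plane $\F^2$, and the $j$-lines are the non-vertical lines of that plane}. Both (ii) and (iii) come from this picture.

\medskip\noindent\textbf{The codes, and proof of (i).}
Let $\cC(d_1,d_2,d_3)$ be the space of functions $G\to\F$ that have degree at most $d_i$ on every $i$-line, for $i=1,2,3$. Define
\[
\cA=\cC(0,\Delta,r/4),\qquad\cB=\cC(\Delta,0,r/4),\qquad\cC=\cC(\Delta,\Delta,\Delta).
\]
Gaussian elimination gives bases. The degree of a product is at most the sum of the degrees, and $r/2\le\Delta$, so (i) holds.

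\medskip\noindent\textbf{Proof of (ii).}
The $r^2$ monomials $x^ay^b$ with $0\le a,b<r$ form a basis of the functions on $\F^2$. More than $r^2/32$ of them have $a+b\le r/4$, and hence degree at most $r/4$ on every line.

Moreover, all but $r^2/50$ of the monomials have degree at most $\Delta$ on every line. To see this, write $a$ and $b$ in base $4$ with $\log_4r$ digits. For all but a fraction $(15/16)^{64}<1/50$ of the pairs, one of the $64$ leading places holds a zero in both numbers. Let $w\ge\delta r$ be the value of that place, so that $4w$ divides $r$, and $a$ and $b$ have residues below $w$ modulo $4w$. Raising to the power $4w$ is additive in characteristic two. On a line with parameter $t$, the monomial is therefore a polynomial in $t^{4w}$ times a polynomial of degree at most $2w-2$. So each exponent of $t$ is at most $2r-2$ and has residue at most $2w-2$ modulo $4w$. Using $t^r=t$ at most once brings it below $r$ and raises its residue by at most $1$. It is then less than $r-2w\le\Delta$, as claimed.

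Now let $\cW$ be the space of functions on $G$ that are constant on $1$-lines, so $\dim\cW=|G|/r$. For either $j\in\{2,3\}$, an element of $\cW$ is a free choice of one function on $\F^2$ for each coset of $H_{1j}$. By \eqref{eq:plane} and the two counts, degree at most $r/4$ on $3$-lines defines a subspace of $\cW$ of dimension at least $\frac1{32}\dim\cW$, and degree at most $\Delta$ on $2$-lines defines one of codimension at most $\frac1{50}\dim\cW$. Their intersection is $\cA$, so
\[
\dim\cA\ \ge\ \Bigl(\frac1{32}-\frac1{50}\Bigr)\frac{|G|}{r}\ \ge\ \frac{|G|}{100r}.
\]
Exchanging the roles of $1$-lines and $2$-lines gives the same bound for $\cB$.

By Gaussian elimination, find a set $S$ of $\dim\cA$ points on which functions in $\cA$ take arbitrary values, and such a set $S'$ for $\cB$. Left multiplication by $g\in G$ preserves the lines of each type with their parameters, so $gS'$ also works for $\cB$. The average of $|S\cap gS'|$ over $g$ is $|S||S'|/|G|\ge|G|/(100r)^2\ge k$. Try every $g$, and take distinct $g_1,\dots,g_k$ from the largest intersection.

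\medskip\noindent\textbf{Proof of (iii).}
Give the real functions on $G$ the inner product $\langle\phi,\psi\rangle=\E_g\,\phi(g)\psi(g)$. Let $P_i$ and $P_{ij}$ be the orthogonal projections that average over $i$-lines and over cosets $gH_{ij}$, respectively. With $\lambda=r^{-1/2}$, we have
\begin{equation}\label{eq:angle}
\|P_jP_i-P_{ij}\|\le\lambda\qquad(i\ne j).
\end{equation}
Indeed, on one coset, $\psi=P_i\phi$ is a function on $\F^2$, and $P_j\psi$ at a random point is the average of $\psi$ over a random non-vertical line. The heights of this line above the $r$ values of $x$ are uniform and pairwise independent. So the average has mean $P_{ij}\phi$ and variance at most $\E\psi^2/r$. Averaging over the cosets gives \eqref{eq:angle}.

Put $L_i=I-P_i$ and $L=L_1+L_2+L_3$. The operator $L_i+L_j$ vanishes on the range of $P_{ij}$. For $\phi$ orthogonal to that range, \eqref{eq:angle} gives
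\[
(1-\lambda)^2\|\phi\|^2\le\|\phi-P_jP_i\phi\|^2=\|L_j\phi\|^2+\|P_jL_i\phi\|^2\le\langle\phi,(L_i+L_j)\phi\rangle .
\]
So the nonzero eigenvalues of $L_i+L_j$ are at least $3/4$. Since $L_i^2=L_i$,
\[
L^2+L=\sum_{i<j}(L_i+L_j)^2\succeq\frac34\sum_{i<j}(L_i+L_j)=\frac32L.
\]
Hence the nonzero eigenvalues of $L\succeq0$ are at least $1/2$. A function in the kernel of $L$ is constant on all lines, and so is constant, because the $u_i(t)$ generate $G$. Therefore
\begin{equation}\label{eq:gap}
\|\phi-\E\phi\|\le2\|L\phi\|\qquad\text{for all }\phi.
\end{equation}

Let $\chi$ be the indicator of the support of a nonzero $f\in\cC$, let $\mu=\E\chi=\|\chi\|^2$, and let $\phi=P_1P_2P_3\chi$. On any line, $f$ either vanishes or has at most $(1-\delta)r$ zeros. Thus $P_i\chi\ge\delta\chi$ pointwise, and so $\phi\ge\delta^3\chi$. On the other hand, $L_iP_i=0$, and \eqref{eq:angle} gives $\|L_iP_j-P_jL_i\|\le2\lambda$. Moving $L_i$ to the right until it meets $P_i$ shows that $\|L_i\phi\|\le2(i-1)\lambda\sqrt\mu$, so $\|L\phi\|\le6\lambda\sqrt\mu$. Since $\E\phi=\mu$, inequality \eqref{eq:gap} yields
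\[
\delta^3\sqrt\mu\le\|\phi\|\le\mu+12\lambda\sqrt\mu .
\]
As $\delta^3\ge13\delta^{7/2}=13\lambda$, we get $\mu\ge\lambda^2=1/r$. So the support of $f$ has at least $|G|/r\ge k$ points.
\end{proof}

\subsection{Opening a gap in the source problem}\label{apx:gap}

The next lemma follows the construction of \citet{rubinstein}. Its implicit constants depend only on $c$ and $\varepsilon$.

\begin{lemma}\label{lem:gap}
Fix $c,\varepsilon>0$. From an instance of $\OV(n,c\log n)$ one can compute, in time $n^{1+\varepsilon+o(1)}$, an integer $k=\Theta(\log n)$ and lists $\sX,\sY$ of binary vectors of a common dimension $\bigO(\log n)$, with $|\sX|=n$ and $|\sY|=\bigO(n^{1+\varepsilon})$, such that
\[
\min_{\vx\in\sX,\ \vy\in\sY}\langle\vx,\vy\rangle\quad
\begin{cases}
=0&\text{if the instance has an orthogonal pair,}\\
\ge k&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:codes} with $k=\lceil\varepsilon\log n/(\kappa\log|\F|)\rceil$, so that $|\cC|\le|\F|^{\kappa k}=\bigO(n^\varepsilon)$. Let $\cC_0$ be the set of functions in $\cC$ that vanish at $g_1,\dots,g_k$.

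After padding with zeros, cut every input vector $\va$ into $k$ blocks $\va^{(1)},\dots,\va^{(k)}$ of a constant length $\tau$, and likewise every $\vb$. For each pattern $\vv\in\{0,1\}^\tau$, use (ii) to find $\alpha_{\va,\vv}\in\cA$ and $\beta_{\vb,\vv}\in\cB$ with
\[
\alpha_{\va,\vv}(g_\ell)=[\va^{(\ell)}=\vv],\qquad
\beta_{\vb,\vv}(g_\ell)=[\langle\vv,\vb^{(\ell)}\rangle>0]\qquad(1\le\ell\le k).
\]
By (i), the function $f_{\va,\vb}=\sum_{\vv}\alpha_{\va,\vv}\beta_{\vb,\vv}$ lies in $\cC$. Its value at $g_\ell$ is $[\langle\va^{(\ell)},\vb^{(\ell)}\rangle>0]$, because only the term $\vv=\va^{(\ell)}$ contributes. Hence $f_{\va,\vb}\in\cC_0$ if and only if $\langle\va,\vb\rangle=0$.

Index coordinates by the pairs $(g,\sigma)$, where $g\in G$ and $\sigma=(\sigma_\vv)_\vv$ has one field element per pattern. There are $|G|\,|\F|^{2^\tau}=\bigO(\log n)$ such pairs. Let $\sX$ contain a vector $\vx_\va$ for each $\va$, and let $\sY$ contain a vector $\vy_{\vb,f}$ for each $\vb$ and each $f\in\cC_0$, where
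\[
\vx_\va(g,\sigma)=\bigl[\sigma_\vv=\alpha_{\va,\vv}(g)\text{ for all }\vv\bigr],\qquad
\vy_{\vb,f}(g,\sigma)=\Bigl[\sum_\vv\sigma_\vv\beta_{\vb,\vv}(g)\ne f(g)\Bigr].
\]
Each vector takes polylogarithmic time to compute. For each $g$, the vector $\vx_\va$ selects exactly one $\sigma$, so
\[
\langle\vx_\va,\vy_{\vb,f}\rangle=\bigl|\{g\in G:f_{\va,\vb}(g)\ne f(g)\}\bigr|.
\]
If $\langle\va,\vb\rangle=0$, the choice $f=f_{\va,\vb}$ makes this $0$. Otherwise, $f_{\va,\vb}-f$ is a nonzero element of $\cC$ for every $f\in\cC_0$, and (iii) makes it at least $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}

It remains to place the logit $0$ of the padding keys in the middle of the gap.

\begin{proof}
We may assume $q<1$. By \ovh, choose $c$ so that $\OV(n,c\log n)$ has no $\bigO(n^{2-q/2})$-time algorithm. Take an instance with $n$ large and apply Lemma~\ref{lem:gap} with $\varepsilon=q/4$. Let $N$ be the least power of two exceeding $|\sX|$ and $|\sY|$. Then $n<N=\bigO(n^{1+q/4})$ and $k=\Theta(\log N)$.

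Choose an integer constant $C_d$ so that $D=C_d\log N$ exceeds the dimension of the vectors by at least $k$. Put $B=C_B\sqrt{\log N}$ and $\rho=\lfloor B\rfloor$, where $C_B\ge1$. Since $\rho^2/D\ge C_B^2/(4C_d)$, a large enough constant $C_B$ ensures
\begin{equation}\label{eq:scale}
\exp\bigl(\rho^2k/(2D)\bigr)\ge N^2.
\end{equation}
Both constants depend only on $q$.

Define $\mQ,\mK\in[-B,B]^{N\times D}$ and $\mV\in[0,1]^{N\times D}$ as follows. Each $\vx\in\sX$ gives a query $\rho\,(\vx,\bm1_k,\bm0)$. Each $\vy\in\sY$ gives a key $\rho\,(-\vy,\frac12\bm1_k,\bm0)$ whose value is the first unit vector $\ve_1$. Fill up $\mQ$ by repeating a query, and fill up $\mK$ and $\mV$ with $m=N-|\sY|$ zero rows, so $1\le m\le N$. Then $\Att(\mQ,\mK,\mV)=\vo\ve_1^\top$, where the entry of $\vo\in\R^N$ for a query made from $\vx$ is
\[
\frac{s_\vx}{s_\vx+m},\qquad
s_\vx=\sum_{\vy\in\sY}\exp\Bigl(\frac{\rho^2}{D}\Bigl(\frac k2-\langle\vx,\vy\rangle\Bigr)\Bigr).
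\]
If there is an orthogonal pair, then \eqref{eq:scale} gives $s_\vx\ge N^2$ for some $\vx$, so some entry of $\vo$ is at least $1-1/N$. If there is none, then $s_\vx\le N\cdot N^{-2}$ for all $\vx$, so every entry of $\vo$ lies in $[0,1/N]$.

Suppose one of the two approximation problems has an $\bigO(N^{2-q})$-time algorithm. Run it once, and let $\vt$ be the first column of its output $\mT$.

\emph{Additive error.} For large $N$ we have $1/N+\eta_{\mathrm{abs}}<1/2$. So there is an orthogonal pair if and only if some entry of $\vt$ exceeds $1/2$.

\emph{Relative error.} Every Schatten norm is at least the operator norm, and $\vo\ve_1^\top$ has rank one. Therefore
\[
\|\vt-\vo\|_2\le\|\mT-\vo\ve_1^\top\|_{\cS_p}\le\eta_{\mathrm{rel}}\|\vo\ve_1^\top\|_{\cS_p}=\eta_{\mathrm{rel}}\|\vo\|_2 .
\]
With an orthogonal pair, this gives $\|\vt\|_2\ge(1-\eta_{\mathrm{rel}})/2$. Without one, it gives $\|\vt\|_2\le2\|\vo\|_2\le2/\sqrt N$. So, for large $N$, there is an orthogonal pair if and only if $\|\vt\|_2^2>4/N$.

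In both cases we decide the \OV\ instance with the error probability of the single call, in time
\[
n^{1+q/4+o(1)}+\bigO\bigl(n^{(1+q/4)(2-q)}\bigr)=\bigO(n^{2-q/2}).
\]
This contradicts the choice of $c$.
\end{proof}

\end{document}
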